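# Clustered Bandits at Finite Horizons: The Price of Instance Optimality Is a Sixth Root

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Bernoulli bandits whose arms form known clusters of at most $\kappa$ arms, with a known bound on the spread of the means in each cluster. Gore and Chaporkar (2025) found the asymptotic regret lower bound of this model and proposed Clus-UCB. We determine how far their bounds can be improved at a finite horizon $T$. For every instance with means in $[1/4,3/4]$, we prove an explicit lower bound that a policy designed for the instance attains within a factor $O(\log\log\kappa)$. We then show that no single policy comes close to it everywhere: each one loses a factor of order $(\kappa/\log T)^{1/6}$ on some instance. A new algorithm, Scan-UCB, loses no more than this, up to powers of $\log\kappa$. Finally, the largest factor by which the Clus-UCB bound can be beaten has exact order $\min\{\kappa,\kappa^{4/5}\log^{1/5}T\}$.

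## 1 Introduction

In a stochastic multi-armed bandit, a learner pulls arms with unknown mean rewards and tries to earn nearly as much as the best arm would. Lai and Robbins (1985) showed that, when the arms are unrelated, each suboptimal arm needs order $\log T$ pulls of its own. Known relations among the means can reduce this cost.

Gore and Chaporkar (2025) studied one such relation: the means in a cluster differ by at most a known width. Their lower bound reflects two ways of ruling out a cluster. The learner can sample all of its arms, or it can sample only the worst arm, until that arm is seen to lie more than one width below the optimal mean. Clus-UCB takes the first route, and its authors ask whether an algorithm can be optimal on every instance.

The second route requires finding a bad arm. The cost of this search disappears when regret is divided by $\log T$ and $T\to\infty$, but it can dominate until $T$ is exponential in the cluster size. We compute this cost. The cheapest way to search turns out to depend on the optimal mean, which the learner may not know until most of the searching is done. As a result, instance optimality fails by a polynomial factor.

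### 1.1 Related Work

Graves and Lai (1997) expressed the asymptotic regret of a structured problem as an optimization problem. Magureanu et al. (2014) treated Lipschitz bandits, and Combes et al. (2017) and Degenne et al. (2020) gave asymptotically optimal algorithms for broad classes of structures. Lattimore and Szepesvári (2017) showed that optimistic algorithms can be far from optimal. In these optimality results, the instance is fixed and $T$ grows.

The closest work on finite horizons is that of Wagenmaker and Foster (2023). They showed that learning the Graves–Lai allocation has a cost of its own, which can postpone asymptotic optimality for a very long time. Their benchmark is the Graves–Lai value. Ours already includes the cost of finding the informative arms, and we show that even this larger benchmark cannot be attained everywhere.

Averaging over arm labels, and comparing an instance with a copy in which two arms are swapped, are established techniques (Chen et al., 2017; Simchowitz et al., 2017). Our Lemma 2 is a second-moment form of the swap argument that can be summed over scales. Katz-Samuels and Jamieson (2020) showed that finding one of $m$ good arms is about $m$ times cheaper than finding a unique one, and our search term has the same form. Kaufmann et al. (2018) and Li and Cheung (2026) study related threshold problems. There, the threshold is given and all pulls cost the same. Here, both the threshold and the costs depend on the unknown optimal mean.

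Our algorithms use sequential halving (Karnin et al., 2013), random subsets of several sizes (Li et al., 2018; Zhao et al., 2023), and moving rejection thresholds (Gong and Sellke, 2023).

### 1.2 Our Contributions

- We prove a finite-horizon lower bound for each instance and show that it is tight up to a doubly logarithmic factor (Theorems 1 and 2).
- We show that the price of using one policy for all instances is $\max\{1,\kappa/\log T\}^{1/6}$, up to powers of $\log\kappa$. This is our main result. Theorem 3 gives the lower bound, and **Scan-UCB** gives the upper bound (Theorem 4).
- We find, up to constants, the largest possible improvement of each of the two bounds of Gore and Chaporkar (Theorem 5).

## 2 Model and Problem Formulation

### 2.1 Stochastic Bandit Framework

There are $K\ge2$ Bernoulli arms with means $\theta=(\mu_k)$, and the horizon $T$ is known. Put $\ell=\log T$, $\mu^*=\max_k\mu_k$ and $\Delta_k=\mu^*-\mu_k$. Let $N_k(t)$ count the pulls of arm $k$ in the first $t$ rounds, and let $N_k=N_k(T)$. The regret of a possibly randomized policy $\pi$ is
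$$R^\pi(T,\theta)=\sum_k\Delta_k\,\mathbb E N_k .$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only, and $T_0$ is a sufficiently large universal constant. We write $a\wedge b=\min\{a,b\}$ and $a^+=\max\{a,0\}$.

### 2.2 Clustered Arm Structure

The arms are partitioned into known clusters. Cluster $c$ has $K_c$ arms and a known width $\beta_c\in(0,1]$. The set $\Theta$ consists of all $\theta\in[0,1]^K$ with $|\mu_i-\mu_j|\le\beta_c$ whenever $i,j\in c$. The **margin** of an arm $k\in c$ is
$$x_k=\Delta_k-\beta_c .$$
One arm with a positive margin proves that its whole cluster is suboptimal. We write $k^*$ for the best arm and $c^*$ for its cluster, and set
$$\kappa=\max_cK_c,\qquad \lambda=\max\{1,\kappa/\ell\}^{1/6}.$$

We use the following definitions.

- A policy is **safe** if $R^\pi(T,\theta)\le T^{3/4}$ for all $\theta\in\Theta$. This is our finite-horizon substitute for being uniformly good.
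- An instance is **regular** at horizon $T$ if its best arm is unique, its means lie in $[1/4,3/4]$, and $T\ge\max\{T_0,(K/\delta)^{10}\}$, where $\delta$ is the smallest positive gap.
- $\bar R^\pi(T,\theta)$ is the regret averaged over all relabellings of the arms within their clusters. Averaging prevents a policy from guessing where the worst arm is. A lower bound on $\bar R^\pi$ also holds for $R^\pi$ under some labelling.

## 3 Lower Bounds for Regret

For a cluster $c$, let $U_c=\sum_{k\in c,\,k\ne k^*}1/\Delta_k$. If $x>0$ is the margin of an arm in $c$, define
$$m_c(x)=\#\{k\in c:x_k\ge x\},\qquad A_c(x)=\sum_{k\in c}\frac{\Delta_k}{x^2+x_k^2},$$
$$G_c(x)=\frac{(\beta_c+x)\,\ell}{x^2}+\frac{A_c(x)}{m_c(x)} .$$
With the minimum over an empty set taken to be infinite, put
$$\Psi_c=\min\Big\{\ell U_c,\ \min_xG_c(x)\Big\},\qquad \Psi(T,\theta)=\sum_c\Psi_c .$$

**Theorem 1.** *Every safe policy $\pi$ and every regular instance $\theta$ satisfy*
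$$\bar R^\pi(T,\theta)\gtrsim\Psi(T,\theta).$$

**Theorem 2.** *For every regular $\theta$ there is a safe policy $\pi$, depending on $\theta$, with*
$$\bar R^\pi(T,\theta)\lesssim\Psi(T,\theta)\log\log(16\kappa).$$
*The doubly logarithmic factor can be dropped if each cluster has at most four distinct means.*

Thus $\Psi$ is essentially the best lower bound that holds instance by instance. It cannot be attained on all instances at once.

**Theorem 3.** *Let $\kappa\ge2$ and $T\ge\max\{T_0,\kappa^{24}\}$. Take $\kappa$ clusters of $\kappa$ arms and one cluster with a single arm, all of width $1/4$. For every safe policy $\pi$ there is a regular instance $\theta$, with at most four distinct means per cluster, such that*
$$\bar R^\pi(T,\theta)\gtrsim\lambda\,\Psi(T,\theta).$$

The proofs are in the Appendix. We make three remarks.

- The term $\ell U_c$ pays for ruling out the arms one at a time. The first term of $G_c(x)$ pays for verifying an arm of margin $x$, and the second pays for finding one.
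- By Theorem 2, the loss in Theorem 3 is a loss against an actual safe policy. At $T=\kappa^{24}$ it has order $(\kappa/\log\kappa)^{1/6}$.
- In the instances of Theorem 3, each large cluster hides one very bad arm among many good ones, and a few slightly bad arms among middling ones. If $\mu^*$ is barely above the good arms, it is cheap to look for the very bad arm. If $\mu^*$ is well above them, it is cheaper to look for a slightly bad arm. The learner cannot tell which case holds without paying for one of these searches in many clusters.

## 4 Scan-UCB Algorithm

Scan-UCB chooses a cluster optimistically. Inside that cluster, it balances ordinary UCB pulls, called *direct* pulls, against a search for a bad arm.

Let $z_k$ be the smallest value taken so far by $\hat\mu_k+\sqrt{2\ell/N_k(t)}$, where $\hat\mu_k$ averages all rewards from arm $k$. Before its first pull, $z_k=\infty$. Let $d_k$ count the direct pulls of $k$, and define
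$$\Phi_c=\sum_{k\in c}\sqrt{\ell d_k}-\max_{k\in c}\sqrt{\ell d_k},\qquad h=\lceil\log_2(3\kappa)\rceil .$$

> **Algorithm 1: Scan-UCB**
>
> Set $n_c=1$ for every cluster. In each round:
>
> 1. Select the cluster $c$ maximizing $\min\{\max_{k\in c}z_k,\ \min_{k\in c}z_k+\beta_c\}$.
> 2. If $\Phi_c<\beta_cn_c$, make a direct pull of $\arg\max_{k\in c}z_k$.
> 3. Otherwise, make the next pull of $\mathrm{Scan}(c,n_c)$. If this completes the scan, double $n_c$.
>
> **Scan$(c,n)$.** For each $s\in\{1,2,4,\dots,2^h\}$ with $s\le\max\{1,\lambda\beta_c^2n\}$:
>
> 1. Draw a list of $s$ arms from $c$, uniformly with replacement.
> 2. While the list has $r\ge2$ entries, take $\lceil32h(\beta_c^{-2}+n/r)\rceil$ fresh samples for each entry, and keep the $r/2$ entries with the lowest averages.
> 3. Pull the remaining entry $n$ times.

**Theorem 4.** *Let $T\ge\max\{T_0,K^{10}\}$. Scan-UCB is safe. For every $\theta\in\Theta$ with a unique best arm, its regret satisfies*
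$$R(T,\theta)\lesssim\lambda\log^5(3\kappa)\,\Psi(T,\theta).$$

- Theorems 3 and 4 show that the exponent $1/6$ is exact.
- A budget of $n$ pulls is enough to inspect about $\beta_c^2n$ arms coarsely. The scan inspects $\lambda$ times as many. This wastes at most a factor $\lambda$ when the inspected arms are expensive. When they are cheap, it reduces a possible loss of $\lambda^2$ to $\lambda$.

## 5 Comparison with Clus-UCB and Discussion

We recall the two constants of Gore and Chaporkar (2025). Let $I$ be the Bernoulli KL divergence, and let $I^+(p,q)$ equal $I(p,q)$ if $p<q$ and zero otherwise. For a cluster $c\ne c^*$ with worst arm $w$, put
$$b_k=I^+(\mu_k,\mu^*-\beta_c),\qquad\alpha_k=I(\mu_k,\mu^*)-b_k,\qquad L_c=1+\sum_{k\in c}\frac{b_k}{\alpha_k},$$
$$V_c=\sum_{k\in c}\frac{\Delta_k}{\alpha_kL_c},\qquad W_c=\frac{\Delta_w}{b_w}.$$
Their asymptotic lower bound has the constant
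$$C_{\rm low}=\sum_{c\ne c^*}\min\{V_c,W_c\}+\sum_{k\in c^*,\,k\ne k^*}\frac{\Delta_k}{I(\mu_k,\mu^*)} .$$
Their constant $C_{\rm up}$ for Clus-UCB has $V_c$ in place of the minimum. We use these constants only as formulas.

**Theorem 5.** *Let $g=\min\{\kappa,\kappa^{4/5}\ell^{1/5}\}$. Every regular instance satisfies*
$$\text{(a)}\quad \ell C_{\rm low}\lesssim\Psi\lesssim(\ell+\kappa)C_{\rm low},\qquad\qquad\text{(b)}\quad \ell C_{\rm up}\lesssim g\,\Psi .$$
*For all $\kappa\ge2$ and $T\ge\max\{T_0,\kappa^{24}\}$, the second inequality in (a) and the inequality in (b) are each attained, up to constants, by a regular instance with two clusters.*

Both examples have a best arm in a cluster by itself, and a second cluster of $\kappa$ arms and width $1/4$.

- **Example A.** The best mean is $3/4$. One arm has mean $1/2-\ell^{-1/2}$, and the other $\kappa-1$ have mean $1/2$. The asymptotic bound $\ell C_{\rm low}$ is $O(\log^2T)$, whatever $\kappa$ is. Yet every safe policy has averaged regret $\gtrsim\kappa\log T$, as if there were no clusters.
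- **Example B.** Let $u=\min\{1,\ell/\kappa\}^{1/5}$. The best mean is $1/2+u/4$. There are $\lfloor u^{-2}\rfloor$ arms of mean $1/4$, and the rest have mean $1/2$. The policy of Theorem 2 beats $C_{\rm up}\log T$ by a factor of order $g$. By Theorems 1 and 5, no safe policy gains more on any regular instance.

## 6 Limitations and Future Work

The factors $\log\log(16\kappa)$ and $\log^5(3\kappa)$ may be improvable. We have not optimized the constants or the polynomial conditions on $T$, so the results describe orders of growth rather than practical performance. The lower bounds need means away from $0$ and $1$. Theorem 3 uses many clusters, and the price may be smaller when there are few. Scan-UCB needs the horizon, and we do not claim that it attains the exact asymptotic constant or beats Clus-UCB on every instance.

## 7 Conclusion

At finite horizons, the regret of a clustered bandit includes the cost of finding an arm bad enough to rule out its cluster. When $\log T\le\kappa$, this cost can raise the known lower bound by a factor of order $\kappa/\log T$, and it limits the gain over the Clus-UCB bound to order $\kappa^{4/5}\log^{1/5}T$. In the same range, the best single policy loses a factor $(\kappa/\log T)^{1/6}$ against policies designed for the instance, up to powers of $\log\kappa$.

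## A Appendix

### A.1 Preliminaries

When a cluster is fixed, we drop the subscript from $\beta$, $m$, $A$ and $G$. Let $\delta_c$, $\bar\Delta$ and $\Delta^{\max}$ be its smallest, average and largest gaps. For a suboptimal cluster, every margin is at most $\delta_c$, so
$$\Psi_c\ge\ell/\delta_c. \tag{1}$$

Call a suboptimal cluster **far** if $\delta_c\ge2\beta$. Its gaps then lie in $[\delta_c,3\delta_c/2]$ and its margins are at least $\delta_c/2$. Taking $x$ to be the smallest margin gives $\Psi_c\asymp G(x)\asymp\ell/\delta_c$.

Call the other suboptimal clusters **near**. In a near cluster, $\Delta_k\le3\beta$ and $|x_k|\le2\beta$. Hence every positive margin $x$, with $m=m(x)$, satisfies
$$G(x)\gtrsim\frac{\beta\ell}{x^2}+\frac{K_c\bar\Delta}{m\beta^2}\ge\frac{\beta\ell}{x^2}+\frac{K_c\,x}{m\beta^2}. \tag{2}$$

In both cases $\Delta^{\max}\le3(\beta+x)$. Treating the arms with $x_k>x$ separately gives
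$$A'(x):=\sum_{k\in c}\frac{\Delta_k}{\max\{x,-x_k\}^2}\le2A(x)+\frac{m\Delta^{\max}}{x^2}\le3mG(x). \tag{3}$$

In the lower-bound proofs, we let the policy first shuffle the labels within each cluster uniformly at random. This preserves safety, makes the policy **symmetric** under such relabellings, and turns $\bar R$ into its ordinary regret $R$.

**Lemma 1.** *Let $\theta$ be regular, and let a safe policy have $R(T,\theta)\le K\ell/\delta$. For a suboptimal arm $i\in c$, put*
$$\mathcal E_i=N_i\Delta_i^2+\sum_{k\in c}N_k(x_k^+)^2 .$$
*Then $\mathbb P_\theta(\mathcal E_i>\ell/200)\ge1/2$.*

*Proof.* Let $\eta=T^{-1/8}$. Define $\theta'\in\Theta$ by setting $\mu_i'=\mu^*+\eta$ and $\mu'_k=\max\{\mu_k,\mu^*+\eta-\beta\}$ for the other arms of $c$. All remaining means are unchanged. The mean of $k^*$ is unchanged even if $k^*\in c$, because then $\beta\ge\delta\ge\eta$. All means of $\theta'$ lie in $[1/4,4/5]$.

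Let $F$ be the event that $\mathcal E_i\le\ell/200$ and $\sum_{k\ne k^*}N_k\le T^{1/4}$. On $F$, arm $k^*$ is pulled at least $T/2$ times. Its gap under $\theta'$ is $\eta$, so safety gives $\mathbb P_{\theta'}(F)\le2T^{-1/8}$. Also, on $F$,
$$D:=\sum_kN_k(\mu'_k-\mu_k)^2\le2\mathcal E_i+2\eta^2T^{1/4}\le\ell/100+2 .$$

Let $Z=d\mathbb P_\theta/d\mathbb P_{\theta'}$. The $\chi^2$ divergence of one pull of $k$ is at most $7(\mu_k'-\mu_k)^2$. Conditioning round by round therefore gives $\mathbb E_{\theta'}[Z^2e^{-7D}]\le1$. By Cauchy–Schwarz,
$$\mathbb P_\theta(F)^2\le\mathbb P_{\theta'}(F)\,\mathbb E_{\theta'}[Z^2\mathbf 1_F]\le2e^{14}T^{0.07-0.125}.$$

Finally, $\mathbb E_\theta\sum_{k\ne k^*}N_k\le K\ell/\delta^2\le\ell T^{1/5}$. So this sum exceeds $T^{1/4}$ with probability at most $\ell T^{-1/20}$. Both this probability and $\mathbb P_\theta(F)$ are below $1/4$ for $T\ge T_0$. ∎

**Lemma 2.** *Let the policy be symmetric. Let $k,w$ belong to one cluster and have means in $[1/4,3/4]$. If $n\ge1$ and $n(\mu_k-\mu_w)^2\le4$, then for every $t\le T$,*
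$$\mathbb P(N_w(t)\ge n)\lesssim\frac{\mathbb E[(N_k(t)\wedge n)^2]}{n^2}.$$

*Proof.* For $k=w$ this is Markov's inequality. Otherwise let $d=|\mu_k-\mu_w|$, and let $\theta'$ swap the two means. Let $\Lambda$ be the log-likelihood ratio process of $\theta$ against $\theta'$. It moves only when $k$ or $w$ is pulled. Each such increment has size at most $4d\le2$ and conditional mean in $[0,6d^2]$.

Let $\tau$ be the first time at which $|\Lambda|\ge1$ or the two arms have at least $n$ pulls in total, capped at $t$. Put $S=N_k(\tau)+N_w(\tau)$. Then $S\le2n$ and $|\Lambda_\tau|\le3$. Exchanging the two labels changes the sign of $\Lambda$ and preserves $\tau$. By symmetry,
$$\mathbb E_\theta[N_w(\tau)^2]=\mathbb E_{\theta'}[N_k(\tau)^2]\le e^3\,\mathbb E_\theta[N_k(\tau)^2].$$
Hence $\mathbb ES^2\lesssim\mathbb E[(N_k(t)\wedge n)^2]$.

Burkholder's (1973) inequality states that martingale differences $\xi_j$ satisfy $\mathbb E(\sum\xi_j)^4\lesssim\mathbb E(\sum\xi_j^2)^2$. Apply it to the centered increments of the stopped process. Since $d^2S\le8$,
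$$\mathbb E\Lambda_\tau^4\lesssim d^4\,\mathbb ES^2+d^8\,\mathbb ES^4\lesssim\mathbb ES^2/n^2 .$$
If $N_w(t)\ge n$, then $S\ge n$ or $|\Lambda_\tau|\ge1$. Markov's inequality bounds the probability of each event by $O(\mathbb ES^2/n^2)$. ∎

We will also use two elementary inequalities. For an integer $N\ge0$ and a real $n\ge1$,
$$\sum_{j\ge0}\frac{(N\wedge4^j)^2}{4^j}\le3N,\qquad N\wedge n\le\sum_{j\ge0:\,4^j\le n}4^{j+1}\mathbf 1\{N\ge4^j\}. \tag{4}$$

### A.2 Proof of Theorem 1

Since $\Psi\le K\ell/\delta$, we may assume that Lemma 1 applies. We show that each cluster's regret $R_c=\sum_{k\in c}\Delta_k\mathbb EN_k$ is $\gtrsim\Psi_c$.

In $c^*$ no margin is positive, so Lemma 1 gives $\mathbb EN_i\gtrsim\ell/\Delta_i^2$ for every $i\ne k^*$. In a far cluster, $\mathcal E_i\le2\Delta^{\max}\sum_{k\in c}\Delta_kN_k$, so $R_c\gtrsim\ell/\delta_c\asymp\Psi_c$.

Now let $c$ be near, and suppose that $R_c\le\varepsilon\Psi_c$. We derive a contradiction for a small universal $\varepsilon$.

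**Step 1: reduction to useful arms.** Since $R_c\le\varepsilon\ell U_c$, some $i\in c$ has $\Delta_i^2\mathbb EN_i\le\varepsilon\ell$. Call an arm $w\in c$ *useful* if $x_w>0$ and $\Delta_w\ell/x_w^2\le\Psi_c/2$. Every other arm has $(x_k^+)^2\le2\ell\Delta_k/\Psi_c$. Therefore
$$\mathbb E\Big[\mathcal E_i-\sum_{w\text{ useful}}N_wx_w^2\Big]\le3\varepsilon\ell . \tag{5}$$

**Step 2: charging each scale.** For $j\ge0$, define
$$P_j=\{k\in c:|x_k|\le2^{-j}\},\qquad D_j=\sum_{k\in P_j}\Delta_k,\qquad r_j=\max_{w\in P_j}\mathbb P(N_w\ge4^j),$$
with $r_j=0$ if $P_j$ is empty. The set $P_0$ is the whole cluster. Both $D_j$ and $r_j$ are nonincreasing, and $r_j$ is eventually zero.

Lemma 2 gives $4^jr_j\lesssim4^{-j}\mathbb E[(N_k\wedge4^j)^2]$ for every $k\in P_j$. Multiply by $\Delta_k$, sum over $k$ and $j$, and use (4):
$$\sum_j4^jr_jD_j\lesssim R_c\le\varepsilon\Psi_c . \tag{6}$$

Put $B_J=\sum_{j\le J}4^jD_j$. For a useful $w$, define $j(w)$ by $2^{-j(w)-1}<x_w\le2^{-j(w)}$. Given $k\in c$, take the largest $j\le j(w)$ with $k\in P_j$. Then $\max\{x_w,|x_k|\}>2^{-j-1}$, and it follows that $A(x_w)\le4B_{j(w)}$. Since $G(x_w)\ge\Psi_c$ and $w$ is useful,
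$$m(x_w)\Psi_c\le2A(x_w)\le8B_{j(w)} . \tag{7}$$

**Step 3: no useful arm is sampled deeply.** Consider the useful arms with $j(w)\le J$. Applying (7) to the one of smallest margin shows that there are at most $8B_J/\Psi_c$ of them. Summation by parts and (6) give
$$\sum_{w\text{ useful}}r_{j(w)}\le\frac8{\Psi_c}\sum_J(r_J-r_{J+1})B_J=\frac8{\Psi_c}\sum_j4^jr_jD_j\lesssim\varepsilon .$$
So with probability $1-O(\varepsilon)$, every useful arm has $N_w<4^{j(w)}$.

**Step 4: shallow sampling gives too little evidence.** Fix a useful $w$ and put $J=j(w)$. Chebyshev's sum inequality for the nonincreasing sequences $r_j$ and $D_j$, with weights $4^j$, gives
$$B_J\sum_{j\le J}4^jr_j\le\Big(\sum_{j\le J}4^j\Big)\sum_{j\le J}4^jr_jD_j .$$
Together with (4), (6) and (7), this yields
$$x_w^2\,\mathbb E[N_w\wedge4^J]\le4^{1-J}\sum_{j\le J}4^jr_j\lesssim\frac{\varepsilon\Psi_c}{B_J}\lesssim\frac{\varepsilon}{m(x_w)} .$$
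Ordering the arms by margin shows that $\sum_w1/m(x_w)\le1+\log K\le\ell$.

Combine this with (5) and Step 3. Outside an event of probability $O(\varepsilon)$, $\mathcal E_i$ equals a nonnegative variable of mean $O(\varepsilon\ell)$. Hence $\mathbb P(\mathcal E_i>\ell/200)\lesssim\varepsilon$, which contradicts Lemma 1 for small $\varepsilon$. ∎

### A.3 Proof of Theorem 2

We use UCB1, which satisfies $\mathbb EN_k\le8\ell/\Delta_k^2+1+\pi^2/3$ for each suboptimal arm (Auer et al., 2002, proof of Theorem 1). Its regret is therefore $\lesssim\ell\sum_{\Delta_k>0}1/\Delta_k$, and also $\lesssim\sqrt{KT\ell}$.

Let $\mathcal C$ consist of the far clusters and the near clusters with $\Psi_c<\ell U_c$. For each $c\in\mathcal C$, choose a positive margin $x$ with $G(x)\lesssim\Psi_c$. All parameters below, including $\mu^*$, are computed from $\theta$.

Call $k\in c$ *high* if $x_k\le-x$. If high arms exist, let $y_0$ be the least value of $-x_k$ among them. For a high arm, let $y_k$ be the largest number $2^jy_0$, with $j\ge0$ an integer, that is at most $\min\{-x_k,4\kappa y_0\}$. Let $\mathcal Y$ be the set of these values, and put $\gamma=\log(3+|\mathcal Y|)$. Then $\gamma\lesssim\log\log(16\kappa)$, and $\gamma\lesssim1$ if the cluster has at most four distinct means.

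We claim that
$$\sum_{k\text{ high}}\Delta_k/y_k^2\lesssim A'(x). \tag{8}$$
Each high arm has $y_k>-x_k/2$ or $y_k>2\kappa y_0$. Arms of the first kind satisfy (8) term by term. If an arm of the second kind exists, then $y_0<\beta/2$, so the arm attaining $y_0$ contributes at least $\beta/(2y_0^2)$ to $A'(x)$. All arms of the second kind together contribute at most $\beta/(4y_0^2)$ to the left side.

**The policy.** In Phase 1, for each $c\in\mathcal C$, repeat the following trial until one accepts. Draw a uniform arm $k\in c$. Record each reward $X$ as $\mu^*-\beta-X$, which has mean $x_k$ under $\theta$.

1. *Screening.* Take up to $\lceil x^{-2}\rceil$ samples. Reject as soon as their partial sum satisfies $S_n\le-ny/2-\gamma/y$ for some $y\in\mathcal Y$.
2. *Confirmation.* Start a fresh sample. For $j=1,\dots,J=\lceil\log_2\ell\rceil+1$, reject if the average of its first $n_j=\lceil2^{j+3}/x^2\rceil$ values is below $x/4+x/(2j)$. Accept if all $J$ tests are passed.

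In Phase 2, run UCB1 on the arms outside $\mathcal C$. The policy falls back to a fresh run of UCB1 on all arms if Phase 1 lasts more than $\sqrt T$ rounds, or if the sum of $\mu^*-X$ over Phase 2 exceeds $T^{2/3}$.

**Acceptance probability.** Suppose that $x_k\ge x$. By Hoeffding's lemma, $\exp(-4yS_n-2y^2n)$ is a supermartingale. Screening therefore rejects with probability at most $|\mathcal Y|e^{-4\gamma}\le1/4$. By Hoeffding's inequality, confirmation rejects with probability at most $\sum_{j\ge1}e^{-2^j}\le1/4$. So a trial accepts with probability at least $m/(2K_c)$.

**Cost of a trial.** For a high arm, $S_n+ny_k/2$ has bounded increments and drift at most $-y_k/2$. Wald's identity bounds the expected screening time by $O(\gamma/y_k^2)$. For every other arm it is at most $2/x^2$. By (8), the expected regret of one screening is $\lesssim\gamma A'(x)/K_c$.

For any arm, rejection at confirmation step $j\ge2$ forces the averages at steps $j-1$ and $j$ to differ by at least $x/(2j^2)$. One of them is then at least $x/(4j^2)$ from $x_k$, which has probability at most $4\exp(-2^{j-1}/j^4)$. Multiplying by $n_j$ and summing gives
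$$\mathbb E[\text{length of a confirmation}\cdot\mathbf 1\{\text{it rejects}\}]\lesssim x^{-2}.$$
Every confirmation follows $\lceil x^{-2}\rceil$ screening pulls of the same arm. So in expectation, rejected confirmations cost at most a constant times the screenings.

The one accepted confirmation costs at most $n_J\Delta^{\max}\lesssim G(x)$. Wald's identity over the trials and (3) now bound the cluster's expected cost by $O(\gamma\Psi_c)$.

**Regret on relabellings of $\theta$.** Phase 2 costs $O(\Psi)$. Phase 1 has expected length $\lesssim\ell^2K/\delta^2\le\ell^2T^{1/5}$. By Markov's inequality and the maximal Azuma–Hoeffding inequality, the fallback has probability
$$\lesssim\ell^2T^{-3/10}+\ell T^{1/10-2/3}+e^{-T^{1/3}/2}.$$
Its conditional expected cost is $\lesssim K\ell/\delta\le\ell T^{1/10}$, so it contributes $O(1)$.

**Safety.** Let $\theta'\in\Theta$ have best mean $\mu'$. Phase 1 and the fallback cost $O(\sqrt{KT\ell})$. For Phase 2 there are three cases.

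- If $\mu'\le\mu^*$, its expected regret is at most $T^{2/3}+1$, by its stopping rule.
- If a best arm lies outside $\mathcal C$, its regret is $O(\sqrt{KT\ell})$.
- Otherwise some $c\in\mathcal C$ has all its means above $\mu^*-\beta_c$. Each trial there accepts with probability at most $e^{-2n_J(x/4)^2}\le T^{-2}$. So Phase 2 is reached with probability at most $1/T$.

Since $K\le T^{1/10}$ and $T\ge T_0$, the total is at most $T^{3/4}$. ∎

### A.4 Proof of Theorem 3

If $\lambda<6$, apply Theorem 1 to the instance in which the single arm has mean $3/4$ and all others have mean $1/4$. So assume $\lambda\ge6$. Then $\kappa=\ell\lambda^6$. Put $u=\lambda^{-2}$.

**The instances.** In $\theta^0$, the single arm has mean $1/2+u$, and each large cluster $c$ is composed as follows.

| Arms | Number | Mean |
|---|---|---|
| hidden arm $a_c$ | $1$ | $1/4$ |
| low arms | $\lceil\lambda\rceil$ | $3/8-u$ |
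| middle arms | $\lceil\ell\lambda^2\rceil$ | $3/8$ |
| top arms | the rest | $1/2$ |

The instance $\theta^c$ differs from $\theta^0$ only in cluster $c$. There, the hidden arm has mean $5/8$ and the low arms have mean $3/8$. All these instances belong to $\Theta$. They are regular, since $K=\kappa^2+1$ and $\delta\ge u\ge\kappa^{-1/3}$.

Under $\theta^0$, the hidden arms have margin $u$, and all other margins are at most $-1/16$. The top arms have gap $u$. Each large cluster thus has $G(u)\lesssim\ell u^{-2}+\ell\lambda^2+\kappa u\lesssim\ell\lambda^4$, so
$$\Psi(T,\theta^0)\lesssim\kappa\ell\lambda^4 .$$

Under $\theta^c$, every positive gap is at least $1/16$. In each large cluster other than $c$, the four types of arm have margins $1/8$, $u$, $0$ and $-1/8$. Hence $m(u)\ge\lambda$ and $A(u)\lesssim\ell\lambda^2u^{-2}+\kappa\lesssim\ell\lambda^6$, which gives $G(u)\lesssim\ell\lambda^5$. Cluster $c$ and the single arm contribute $O(\kappa\ell)$. So
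$$\Psi(T,\theta^c)\lesssim\kappa\ell\lambda^5 .$$

Suppose that a symmetric policy has regret at most $\varepsilon\lambda\Psi$ on all these instances, where $0<\varepsilon<1$. Then
$$R(T,\theta^0)\lesssim\varepsilon\kappa\ell\lambda^5,\qquad R(T,\theta^c)\lesssim\varepsilon\kappa^2\quad\text{for every }c .$$
Write $\mathbb P_0$ and $\mathbb P_c$ for the corresponding laws, and put $t_0=\lceil\sqrt\varepsilon\,\kappa^2\rceil$.

**Under $\theta^c$, the hidden arm is pulled early.** Each round before its first pull costs at least $1/16$. Therefore
$$\mathbb P_c(N_{a_c}(t_0)=0)\lesssim\sqrt\varepsilon . \tag{9}$$

**Under $\theta^0$, some cluster is barely examined.** By averaging over clusters, there is a large cluster $c$ with two properties. Its expected number of pulls up to time $t_0$ is at most $3t_0/\kappa$. The expected number of pulls of its middle arms up to time $T$ is $\lesssim\varepsilon\ell\lambda^5$. Fix this $c$.

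By the first property, some arm of $c$ has at most $3t_0/\kappa^2$ expected pulls up to time $t_0$. Lemma 2 with $n=1$ gives
$$\mathbb P_0(N_{a_c}(t_0)\ge1)\lesssim\sqrt\varepsilon+\kappa^{-2}. \tag{10}$$

By the second property, some middle arm $k$ has $\mathbb E_0N_k\lesssim\varepsilon\lambda^3$. Put $n=u^{-2}=\lambda^4$. For each low arm $w$ of $c$, Lemma 2 and (4) give
$$\mathbb E_0[N_w\wedge n]\lesssim\sum_{j:\,4^j\le n}4^{-j}\,\mathbb E_0[(N_k\wedge4^j)^2]\lesssim\varepsilon\lambda^3 .$$
There are $\lceil\lambda\rceil$ low arms, so
$$u^2\sum_{w\text{ low}}\mathbb E_0[N_w\wedge n]\lesssim\varepsilon . \tag{11}$$

**The two laws are close.** Let $F$ be the event that $N_{a_c}(t_0)=0$ and that $N_w(t_0)<n$ for every low arm $w$ of $c$. By (9), (10), (11) and Markov's inequality,
$$\mathbb P_0(F)\ge1-O(\sqrt\varepsilon+\kappa^{-2}),\qquad\mathbb P_c(F)\lesssim\sqrt\varepsilon .$$

Stop the interaction at the earliest of three times: time $t_0$, the time when a low arm of $c$ has received $\lceil n\rceil$ pulls, and the time when $a_c$ is first selected. In the last case, stop before the reward is seen. The stopped history determines $F$.

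In this history, only the low arms of $c$ have different reward laws under the two instances. The chain rule and (11) bound the KL divergence from $\mathbb P_0$ to $\mathbb P_c$ on it by
$$6u^2\sum_{w\text{ low}}\mathbb E_0[N_w\wedge\lceil n\rceil]\lesssim\varepsilon .$$
Pinsker's inequality gives $|\mathbb P_0(F)-\mathbb P_c(F)|\lesssim\sqrt\varepsilon$. Since $\kappa\ge\log T_0$ is large, this is a contradiction for a small universal $\varepsilon$. ∎

### A.5 Proof of Theorem 4

Let $\mathcal G$ be the event that, for every arm $k$ and every $n\le T$, the average of its first $n$ rewards is within $\sqrt{2\ell/n}$ of $\mu_k$. Its complement has probability at most $2KT^{-3}$ and contributes at most $1$ to the regret. On $\mathcal G$, the index of a best arm's cluster is always at least $\mu^*$, and so is the index of the selected cluster. We bound the regret incurred on $\mathcal G$. Below, $d_k$, $\Phi_c$ and $n_c$ denote final values.

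**Direct pulls.** A direct pull of $k$ requires $z_k\ge\mu^*$, so $d_k\le9\ell/\Delta_k^2$ for a suboptimal arm. Thus
$$\Delta_kd_k\le3\sqrt{\ell d_k}\le9\ell/\Delta_k,\qquad\Phi_c\le3\ell U_c . \tag{12}$$
The last bound also holds for $c^*$, because $\Phi_c$ omits the largest term.

The quantity $\Phi_c$ never decreases, and a direct pull raises it by at most $\sqrt\ell$. Hence $\Phi_c\le\beta n_c+\sqrt\ell$. Using (12) and (1), the regret of direct pulls in a suboptimal cluster is at most
$$3\Phi_c+9\ell/\delta_c\lesssim\beta n_c+\Psi_c . \tag{13}$$

**Cost of a scan.** Generate each scan in advance, with its own random lists and rewards. The scans are then independent, and the algorithm executes an initial part of each cluster's sequence. Let $Q_n$ be the sum of the gaps of all pulls in the complete scan of budget $n$.

A list undergoes at most $h$ halvings. The $\beta^{-2}$ terms cause $O(h^2/\beta^2)$ pulls per original entry, and the lists that are halved have at most $2\lambda\beta^2n$ entries in total. All other pulls number $O(h^3n)$. So the scan has $O(h^3\lambda n)$ pulls. Since the original entries are uniform,
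$$\mathbb EQ_n\lesssim h^3n(\Delta^{\max}+\lambda\bar\Delta). \tag{14}$$

**The bound in terms of $U_c$.** In an optimal or near cluster, all gaps are at most $3\beta$. A scan starts only if $\beta n\le\Phi_c$, so all scans together cost $O(h^3\lambda\Phi_c)$. By (12), the cluster costs $O(h^3\lambda\ell U_c)$.

**Far clusters.** Suppose that an arm of margin $y>0$ has more than $8\ell/y^2$ pulls. Then $z_k+\beta<\mu^*$, and its cluster is never selected again. In a far cluster, every complete scan pulls an arm of margin at least $\delta_c/2$ at least $n$ times. Hence $n_c\lesssim\ell/\delta_c^2$. By the bound on the scan length and (13), the cluster costs $O(h^3\lambda\ell/\delta_c)=O(h^3\lambda\Psi_c)$.

**The bound in terms of $G$.** Fix a near cluster and a positive margin $x$, and write $G=G(x)$ and $m=m(x)$. Let $n_0$ be the smallest power of two with
$$n_0\ge\frac{1000\,h^2G}{\beta}+\frac{6K_c}{m\lambda\beta^2}.$$
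Call a scan of budget $n\ge n_0$ *successful* if one of its final entries has margin at least $x/2$. Since $G/\beta\ge\ell/x^2$, the cluster is never selected after a successful scan is completed.

We show that each such scan succeeds with probability at least $3/4$. It includes the list whose size $s$ is the power of two in $[3K_c/m,6K_c/m)$. For this list, consider three events.

1. The list contains an arm of margin at least $x$. This fails with probability at most $e^{-3}$.
2. The sum $H$ of $\Delta_k/\max\{x,-x_k\}^2$ over its entries is at most $180G$. By (3), $\mathbb EH\le18G$, so this fails with probability at most $1/10$.
3. In each round with $r$ entries, all averages are within $\epsilon_r=\frac14(\beta^{-2}+n/r)^{-1/2}$ of their means. There are fewer than $2^{h+1}$ averages, so this fails with probability at most $2^{h+2}e^{-4h}\le1/100$.

Assume that all three events hold. We claim that each halving lowers the largest margin in the list by at most $x/(2h)$. By induction, this margin is at least $x/2$ before the round.

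Suppose that the entry with the largest margin is removed. Then every retained entry has a margin within $2\epsilon_r$ of it. The claim follows if $2\epsilon_r\le x/(2h)$.

Otherwise $x<4h\epsilon_r$. Each of the $r/2$ retained entries has $x_k\ge-2\epsilon_r\ge-\beta/2$. So it has $\Delta_k\ge\beta/2$ and $\max\{x,-x_k\}\le4h\epsilon_r$. It follows that
$$H\ge\frac r2\cdot\frac{\beta/2}{16h^2\epsilon_r^2}\ge\frac{\beta n}{4h^2}>180G,$$
which contradicts the second event. This proves the claim, and hence the success probability.

The scan of budget $2^jn_0$ is therefore preceded by no successful scan with probability at most $4^{-j}$. This event is independent of that scan's cost. By (13) and (14), the expected regret of the cluster on $\mathcal G$ is
$$\lesssim h^3n_0(\beta+\lambda\bar\Delta)+\Psi_c\lesssim h^5\lambda G+h^3\Big(\frac{K_c}{m\lambda\beta}+\frac{K_c\bar\Delta}{m\beta^2}\Big).$$
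By (2), the last fraction is $O(G)$. By (2) and the weighted arithmetic–geometric mean inequality,
$$G\gtrsim\Big(\frac{\beta\ell}{x^2}\Big)^{1/3}\Big(\frac{K_cx}{m\beta^2}\Big)^{2/3}=\frac{K_c}{m\beta}\Big(\frac{m\ell}{K_c}\Big)^{1/3}\ge\frac{K_c}{m\beta\lambda^2}.$$
So the cluster costs $O(h^5\lambda G)$. Taking the best of these bounds for each cluster proves the regret bound.

**Safety.** Let $\theta\in\Theta$ be arbitrary, with ties allowed. The direct pulls cost at most $3\sum_k\sqrt{\ell d_k}\le3\sqrt{KT\ell}$. Scans in clusters that are not far cost $\lesssim h^3\lambda\sum_c\Phi_c\le h^3\lambda\sqrt{KT\ell}$. Each far cluster costs $\lesssim\min\{h^3\lambda\ell/\delta_c,\ \delta_cT\}\le h^3\lambda\sqrt{T\ell}$. The total is $\lesssim h^3K^{7/6}\sqrt{T\ell}$, which is at most $T^{3/4}$ under the hypothesis on $T$. ∎

### A.6 Proof of Theorem 5

Since $I(p,q)=\int_p^q\frac{t-p}{t(1-t)}\,dt$, regularity gives
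$$I(\mu_k,\mu^*)\asymp\Delta_k^2,\qquad b_k\asymp(x_k^+)^2,\qquad\alpha_k\asymp\Delta_k^2-(x_k^+)^2 .$$
The optimal cluster contributes $\asymp U_{c^*}=\Psi_{c^*}/\ell$ to both constants. Fix a suboptimal cluster.

**Part (a).** We have $\alpha_kL_c\ge\alpha_k+b_k$, so $V_c\lesssim U_c$. Since $(\beta+x)/x^2$ decreases in $x$, we have $\max_kb_k/\Delta_k\asymp1/W_c$. Hence
$$\frac1{V_c}=\frac{1+\sum_kb_k/\alpha_k}{\sum_k\Delta_k/\alpha_k}\lesssim\frac1{U_c}+\frac1{W_c}.$$
It follows that $\min\{V_c,W_c\}\asymp\min\{U_c,W_c\}$. Every positive margin has $G(x)\gtrsim\ell W_c$, and the largest has $G(x)\lesssim(\ell+\kappa)W_c$. This proves (a).

**Part (b).** In a far cluster, $V_c\le\max_k\Delta_k/b_k\lesssim1/\delta_c\le\Psi_c/\ell$. If $\Psi_c=\ell U_c$, then again $V_c\lesssim\Psi_c/\ell$.

It remains to treat a near cluster with $\Psi_c=G(x)$. Put $u=x/\beta\le2$ and $m=m(x)$. Here $x_k\le2\Delta_k/3$, so $\alpha_k\asymp\Delta_k^2$ and $L_c\gtrsim1+mu^2$. All gaps are at least $x$. With (2), this gives
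$$\beta V_c\lesssim\frac{K_c}{u(1+mu^2)},\qquad\beta G(x)\gtrsim\frac\ell{u^2}+\frac{K_cu}m .$$
Dividing by each of the two terms in turn,
$$\frac{\ell V_c}{G(x)}\lesssim\min\Big\{\kappa u,\frac\ell{u^4}\Big\}\le\min\{2\kappa,\ \kappa^{4/5}\ell^{1/5}\}.$$

**The examples.** Both have $K=\kappa+1$ and $\delta\ge\kappa^{-1/5}/4$, so they are regular.

In Example A, the only positive margin is $x=\ell^{-1/2}$, and the other margins in the large cluster are zero. Hence $U_c\asymp\kappa$, $W_c\asymp\ell$ and $G(x)\ge A(x)\gtrsim\kappa\ell$. Thus $\Psi\asymp\kappa\ell$ and $C_{\rm low}\asymp\min\{\kappa,\ell\}$. Their ratio is $\asymp\kappa+\ell$.

In Example B, the $m=\lfloor u^{-2}\rfloor\le\kappa/2$ arms of mean $1/4$ have margin $x=u/4$. The other arms of the cluster have gap $x$ and margin $x-1/4\le0$. Therefore $L_c\lesssim1+mu^2\lesssim1$ and $C_{\rm up}\gtrsim\kappa/u$. Since $\kappa u^5\le\ell$,
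$$\Psi\le G(x)\lesssim\frac\ell{u^2}+\frac1m\Big(\frac m{u^2}+\kappa u\Big)\lesssim\frac\ell{u^2}.$$
Hence $\ell C_{\rm up}/\Psi\gtrsim\kappa u=g$. ∎
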